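# Limits of Nonlocal-Prior Model Selection When the True Model Grows

Claude

*Autonomous unpublished manuscript*

The consistency theorems of Johnson and Rossell (2012) for product moment (pMOM) and product inverse moment (piMOM) priors hold the true model fixed. We determine how far they extend when its size $t$ grows. The setting is a Gaussian linear model with $p\le n$ covariates, bounded coefficients, product priors, and normalized Gram eigenvalues in a fixed positive interval around 1. For known variance, fixed hyperparameters, and a uniform model prior, we find the smallest effect size that guarantees consistency over all such designs, including its constant. It has order $\{t/(n\log n)\}^{1/2}$ for pMOM priors when $t\gg\log^2 n$, and order $t^{1/6}n^{-1/4}$ for piMOM priors when $t\to\infty$. Below it, a spurious covariate can have inclusion probability tending to 1. No choice of order, scale, and size-based model prior reduces the requirement below order $t^{1/4}n^{-1/2}$, and this order is sharp for $t\ge\log^2n$. Finally, suppose that the variance has an inverse gamma prior, the model prior is uniform or beta-binomial$(1,1)$, and $0<\lim t/n<\lim p/n<1$. Then the pMOM procedure of order $r$ is consistent for all effects bounded away from zero if and only if $\lim t/n\le(2r-1)/(6r+1)$.

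KEY WORDS: Beta-min condition; Irrepresentable condition; Nonlocal prior; Posterior consistency; Spike-and-slab prior.

## 1. INTRODUCTION

We show that the repulsion from zero that allows a nonlocal prior to discard spurious covariates also creates false discoveries when the true model is large. The repulsion biases each true coefficient slightly, and one spurious covariate can absorb the sum of these biases. It also lowers the posterior estimate of the error variance. We locate the point at which each effect destroys consistency.

Johnson and Rossell (2012; JR12) proved that the posterior probability of a fixed true model tends to 1 for well-conditioned designs with $p\le n$. Their results cover pMOM priors of order $r\ge2$ and piMOM priors, with $p/n$ bounded away from 1 when the variance is unknown. Shin, Bhattacharya, and Johnson (2018), Cao, Khare, and Ghosh (2020), and Cao and Lee (2022) allowed $p\gg n$, but kept the size of the true model fixed. Rossell (2022) let it grow and gave upper bounds on the posterior probabilities of incorrect models under several priors, including the first-order pMOM prior. We know of no earlier sharp threshold in $t$ for these priors, and of no lower bound that holds under every tuning.

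Our lower bounds have two antecedents. Zhao and Yu (2006) showed that the LASSO can select a spurious covariate correlated with the sum of the true ones, and our unfavorable designs follow their idea. Moran, Ročková, and George (2019) showed that continuous shrinkage priors scaled by $\sigma$ can underestimate $\sigma^2$. They noted that priors with a point mass at zero avoid this problem by reducing the dimension. We find that it returns for pMOM priors when the true model is dense.

Throughout, $y\sim N(X\beta^0,\sigma_0^2I_n)$, where $X$ is an $n\times p$ matrix satisfying the design condition of JR12,
$$p\le n,\qquad cI\preceq G:=X'X/n\preceq MI, \tag{1}$$
for fixed $0<c<M$. Given a model and the variance $\sigma^2$, the included coefficients are independent with density $\sigma^{-1}\pi(\cdot/\sigma)$, where
$$\pi(x)\propto x^{2r}e^{-x^2/(2\tau)}\quad\text{(pMOM)},\qquad \pi(x)\propto|x|^{-r-1}e^{-\tau/x^2}\quad\text{(piMOM)}. \tag{2}$$
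Here $r\ge1$ is an integer and $\tau>0$. The pMOM prior in (2) has the identity scale matrix, the default in JR12.

Section 2 states the results, first for known and then for unknown variance. Section 3 discusses their consequences and scope. Complete proofs follow in the Supplementary Material.

## 2. MAIN RESULTS

A model is a set $K\subseteq\{1,\dots,p\}$, with prior probability $P(K)$, marginal density $m_K$, and posterior probability $P(K\mid y)$. The true model is $T=\{i:\beta_i^0\ne0\}$. Fix $\Delta>0$, and let $\mathcal C(t,\delta)$ be the class of pairs $(X,\beta^0)$ that satisfy (1), $|T|\le t$, and
$$\delta\le|\beta_i^0|\le\Delta\qquad(i\in T).$$
Both $t<n$ and $\delta\le\Delta$ may depend on $n$. When the variance is known we take $\sigma=\sigma_0=1$.

As a benchmark, thresholding the least squares estimate at $\delta/2$ recovers $T$ with probability tending to 1, uniformly over $\mathcal C(t,\delta)$, once $n\delta^2$ exceeds a constant multiple of $\log n$. That requirement does not involve $t$. To state the requirement for nonlocal priors, define
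$$\Gamma_\theta=\max_{c\le q\le M}\frac{(q-c)(M-q)}{cM\,q^\theta}.$$
In particular, $\Gamma_1=(c^{-1/2}-M^{-1/2})^2$.

**Theorem 1.** *Suppose that the variance is known, the model prior is uniform, and $r$ and $\tau$ are fixed. For the pMOM prior, assume $t/\log^2n\to\infty$ and put*
$$\delta_*=\left\{\frac{4r^2\,\Gamma_1}{2r+1}\cdot\frac{t}{n\log n}\right\}^{1/2}.$$
*For the piMOM prior, assume $t\to\infty$ and put*
$$\delta_*=\left(\frac{9\,\Gamma_{3/2}\,t}{\sqrt6}\right)^{1/6}\left(\frac{\tau}{n}\right)^{1/4}.$$
*The following hold for every fixed $\gamma\in(0,1)$.*

*(a) $P(T\mid y)\to1$ in probability, uniformly over $\mathcal C(t,(1+\gamma)\delta_*)$.*

*(b) For any $p$ with $t<p\le n$, there are members of $\mathcal C(t,(1-\gamma)\delta_*)$ on which the posterior inclusion probability of a specified spurious covariate tends to 1 in probability. On these members, with probability tending to 1, $T$ is not a posterior mode.*

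Because $\delta_*\to0$, part (a) extends the known-variance theorem of JR12, for the priors (2), to $r=1$ and to true models of any size below $n$. Part (b) shows that its constant cannot be improved. It applies however close $M/c$ is to 1, and the spurious covariate has correlation only $O(t^{-1/2})$ with each true covariate.

The mechanism is as follows. The pMOM prior moves a coefficient of size $\delta$ outward by an amount of order $1/(n\delta)$, which is negligible beside its standard error. Together, however, $t$ such displacements shift the $z$-score of a covariate aligned with their sum by an amount of order $\sqrt t/(\delta\sqrt n)$. That covariate enters when the squared shift exceeds $(2r+1)\log n$.

One might try to correct this by tuning $\tau$, $r$, or the model prior. The next theorem limits all such corrections, and it makes no smoothness assumption on the prior. For $0<\rho<1$ and $t+2\le p\le n$, let $X^\rho$ be a design whose matrix $G$ equals the identity except that
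$$G_{i,t+1}=G_{t+1,i}=\rho/\sqrt t\qquad(1\le i\le t).$$
Its eigenvalues lie in $[1-\rho,1+\rho]$. Put $W_x=[x-20/\sqrt n,\;x+20/\sqrt n]$.

**Theorem 2.** *There are absolute constants $t_0$ and $C_0$ with the following property. Let the design be $X^\rho$, let the variance be known, and let $t\ge t_0$ and $4\log t\le n\delta^2\le\rho^2t/4$. Let the included coefficients be independent draws from any symmetric probability measure $\Pi$, and let $P(K)$ depend only on $|K|$. Suppose that the true model is the unique posterior mode with probability at least $0.99$ whenever $\beta^0$ has at most $t+1$ nonzero entries, all in $[\delta,\Delta]$. Then, for all $x,x'\in[4\delta,\Delta-3\delta]$,*
$$\left|\log\Pi(W_x)-\log\Pi(W_{x'})\right|\le C_0\left(1+\frac{n\delta}{\rho\sqrt t}\,|x-x'|\right). \tag{3}$$

Lipschitz conditions on the log prior density are familiar among sufficient conditions for selection consistency (Castillo, Schmidt-Hieber, and van der Vaart 2015; Jiang and Sun 2019, Theorem 4.3). Theorem 2 shows that a condition of this kind is necessary. When $n\delta^2=o(\sqrt t)$, it forces the prior to be flat, up to a constant factor, from $4\delta$ to any fixed multiple of $\delta$. No member of either family in (2) is that flat.

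**Corollary 1.** *Suppose that the variance is known, $c<1<M$, and $t\to\infty$.*

*(a) Let $n\delta^2=o(\sqrt t)$. Take any pMOM or piMOM prior (2) and any model prior that depends only on model size. The order, the scale, and the model prior may depend on $n$, $t$, $\delta$, and $X$. For all large $n$, there is a member of $\mathcal C(t,\delta)$ on which $T$ fails to be the unique posterior mode with probability greater than $0.01$.*

*(b) Let $n\delta^2/(\sqrt t+\log n)\to\infty$. Take a pMOM prior with fixed $r$ and $\tau$, and $P(K)\propto\exp\{-(\sqrt t+4\log n)|K|\}$. Then $P(T\mid y)\to1$ in probability, uniformly over $\mathcal C(t,\delta)$.*

We turn to unknown variance. Here the pMOM procedure can fail with effects of constant size and an orthogonal design. The beta-binomial$(1,1)$ prior is $P(K)\propto\binom p{|K|}^{-1}$.

**Theorem 3.** *Take a pMOM prior with fixed $r$ and $\tau$, a fixed inverse gamma prior on $\sigma^2$, and the uniform or beta-binomial$(1,1)$ model prior. Fix $\delta,\sigma_0>0$. Consider any sequence in $\mathcal C(t,\delta)$ with $|T|=t$ and*
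$$t/n\to\kappa,\qquad p/n\to\kappa',\qquad |\beta^0|^2/n\to B,\qquad 0<\kappa<\kappa'<1.$$
*The posterior distribution of $\sigma^2$ concentrates at*
$$v_*=\frac{(1-\kappa)\sigma_0^2+B/\tau}{1+2r\kappa}.$$

*(a) If $\sigma_0^2<(r+\frac12)v_*$, then $P(T\mid y)\to1$ in probability.*

*(b) If $\sigma_0^2>(r+\frac12)v_*$, then $P(T\mid y)\to0$ in probability, and with probability tending to 1, $T$ is not a posterior mode.*

Each factor $(\beta_i/\sigma)^{2r}$ in the prior acts like $2r$ additional observations with zero residual. This explains the denominator of $v_*$. The condition in (b) can be rewritten as
$$\frac{B}{\tau\sigma_0^2}<\frac{(6r+1)\kappa-(2r-1)}{2r+1}. \tag{4}$$
Since $B$ is positive but can be arbitrarily small, we obtain the following.

**Corollary 2.** *In the setting of Theorem 3, the procedure is consistent for every $\delta>0$ and every admissible sequence of coefficients if and only if*
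$$\kappa\le\frac{2r-1}{6r+1}.$$
*For larger $\kappa$, it fails on every sequence of designs satisfying (1) when the nonzero coefficients equal a sufficiently small constant.*

## 3. DISCUSSION

For known variance and $t\gg\log^2n$, the worst-case requirements on the smallest effect compare as follows.

| Procedure | Order of $\delta$ | When $t\asymp n$ |
|---|---|---|
| Thresholded least squares | $(\log n/n)^{1/2}$ | $(\log n/n)^{1/2}$ |
| Best tuning within (2) | $t^{1/4}n^{-1/2}$ | $n^{-1/4}$ |
| Fixed piMOM, uniform model prior | $t^{1/6}n^{-1/4}$ | $n^{-1/12}$ |
| Fixed pMOM, uniform model prior | $\{t/(n\log n)\}^{1/2}$ | $(\log n)^{-1/2}$ |

The usual concern about nonlocal priors is that they miss small effects. Theorem 1 shows that, in the worst case, consistency is lost first through false inclusion.

The critical fraction in Corollary 2 is $1/7$ for $r=1$ and $3/13$ for $r=2$. It does not depend on $\tau$, and it is below $1/3$ for every $r$. For example, take $r=1$ with the default $\tau=0.348$ of JR12, let $\sigma_0^2=2$, and let all nonzero coefficients equal $0.6$. By (4), the procedure is inconsistent once $\kappa\ge0.184$.

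Our results concern exact marginal densities, and we make no claim about the sample sizes at which the limits become accurate. We have not treated equality at the thresholds of Theorems 1 and 3, nonidentity scale matrices, hyperpriors on a common $\tau$, or piMOM priors with unknown variance.

## SUPPLEMENTARY MATERIAL

### S.1 Notation and three lemmas

We prove uniform statements along arbitrary sequences in the class. Let $\eta\in(0,1/4]$ be fixed. The constants $C,c_1,c_2,\dots$ may depend on $\eta$ and the other fixed parameters, but those implicit in $O(\eta)$ do not depend on $\eta$. Asymptotic inequalities are asserted for large $n$.

We use two published results. Marginals of log-concave functions are log-concave (Prékopa 1973). The maximum of a centered Gaussian vector with unit variances increases stochastically when its correlations decrease (Slepian 1962).

Let $N$ be the complement of $T$, and put
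$$A=G_{TT}^{-1}G_{TN},\qquad Q=G_{NN}-G_{NT}A,\qquad \|b\|^2=n\,b'Qb .$$
Single bars denote the Euclidean norm. As a Schur complement, $Q$ satisfies $cI\preceq Q\preceq MI$. Let $\hat\beta$ be the least squares estimate under $T$. The vector $\zeta=X_N'(y-X_T\hat\beta)$ is $N(0,\sigma_0^2nQ)$ and is independent of $\hat\beta$. With probability tending to 1,
$$|\hat\beta-\beta^0_T|_\infty\le C(\log n/n)^{1/2}, \tag{S1}$$
and we work on this event.

The first lemma is an inequality of Kantorovich type.

**Lemma 1.** *If $|u|=1$ and $q=u'Qu$, then $|Au|^2\le\alpha_q^2:=(q-c)(M-q)/(cM)$. Conversely, let $q\in(c,M)$, $T=\{1,\dots,t\}$, and $j=t+1\le p\le n$. There is a design satisfying (1) in which $Q_{jj}=q$, every entry of column $j$ of $A$ equals $\alpha_q/\sqrt t$, and each column of $X$ after the $j$th is orthogonal to all the others.*

*Proof.* For $z=(-Au,u)$ we have $Gz=(0,Qu)$. Hence
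$$0\le z'(G-cI)(MI-G)z=(c+M)q-|Qu|^2-cM(1+|Au|^2).$$
The bound follows from $|Qu|\ge q$.

For the converse, consider the plane spanned by $t^{-1/2}\mathbf 1_T$ and the $j$th coordinate vector. In this basis, let $G$ act by
$$\frac{cM}{q}\begin{pmatrix}1&\alpha_q\\ \alpha_q&\alpha_q^2\end{pmatrix}+\begin{pmatrix}0&0\\0&q\end{pmatrix},$$
and let it act as $cI$ on the orthogonal complement. The displayed matrix has determinant $cM$ and trace $c+M$, so (1) holds. The other properties are immediate. ∎

The next lemma integrates out the true coefficients with relative error $o(1)$, even when their number is of order $n$. Take $\sigma=1$ and $U=-\log\pi$, and define
$$Z(b)=\int e^{-|y-X_T\beta-X_Nb|^2/2}\prod_{i\in T}\pi(\beta_i)\,d\beta_i .$$
For $\lambda\ge0$, let $\pi_\lambda$ be the measure $\pi(x)\,dx$ plus an atom of mass $e^\lambda$ at zero. Define $Z_\lambda(b)$ in the same way, with $\pi_\lambda$ in place of $\pi$. We assume that
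$$\log n+\lambda+\sup|U|+\delta\sqrt t\,\sup|U'|+\delta^2\sup|U''|=o(n\delta^2), \tag{S2}$$
where the suprema are over $\delta/2\le|x|\le2\Delta$. Let $I_i=[\beta_i^0-\eta\delta,\ \beta_i^0+\eta\delta]$.

**Lemma 2.** *Assume (S1) and (S2). There is a vector $g$, depending on $y$ only through $\hat\beta$ and having $g_i\in U'(I_i)$, such that $w=\zeta+A'g$ satisfies*
$$Z_\lambda(b)\le\{1+o(1)\}\,Z(0)\exp\{w'b-(1-\eta)\|b\|^2/2\} \tag{S3}$$
*uniformly in $b$, and*
$$Z(b)\ge\{1-o(1)\}\,Z(0)\exp\{w'b-(1+\eta)\|b\|^2/2\} \tag{S4}$$
*uniformly on any ball about zero of radius $o(\delta)$.*

*Proof. Step 1: a log-concave surrogate.* Let $U_i$ be the continuously differentiable function that equals $U$ on $I_i$ and is affine on each side of $I_i$. Put
$$V(\beta,b)=\tfrac12|y-X_T\beta-X_Nb|^2+\sum_{i\in T}U_i(\beta_i),\qquad e^{-F(b)}=\int e^{-V(\beta,b)}d\beta .$$
By (S2), $(1-\eta/2)nG\preceq\nabla^2V\preceq(1+\eta/2)nG$ almost everywhere.

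Let $\nu_b$ be the law with density proportional to $e^{-V(\cdot,b)}$, and put $g_i(b)=E_{\nu_b}U_i'(\beta_i)\in U'(I_i)$. Since $E_{\nu_b}\nabla_\beta V=0$, the mean of $\nu_b$ is
$$\bar\beta(b)=\hat\beta-Ab-(nG_{TT})^{-1}g(b). \tag{S5}$$
Set $g=g(0)$. Then $-\nabla F(0)=X_N'\{y-X_T\bar\beta(0)\}=w$.

The quadratic form of $nG$ at $(\beta,b)$ is at least $\|b\|^2$, so $V-(1-\eta/2)\|b\|^2/2$ is jointly convex. By Prékopa's theorem, $F-(1-\eta/2)\|b\|^2/2$ is convex. For a bound in the other direction, write
$$e^{F(0)-F(b)}=E_{\nu_0}\exp\{V(\beta,0)-V(\beta-Ab,b)\},$$
and apply Jensen's inequality and the upper bound on $\nabla^2V$. Together these give
$$\left|F(0)-F(b)-w'b+\tfrac12\|b\|^2\right|\le\tfrac\eta4\|b\|^2. \tag{S6}$$

*Step 2: marginals of $\nu_b$.* For $D\subseteq T$ with $|D|=d\ge1$, let $f_D=e^{-\Phi}$ be the density of $\beta_D$ under $\nu_b$. The function $\Phi-cn|x|^2/4$ is convex by Prékopa's theorem. The function $\Phi-Mn|x|^2$ is concave, because integrals of log-convex functions are log-convex.

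Let $x_0$ be the mode of $f_D$. The second property gives $f_D(x_0)\le(Mn)^{d/2}$. The first, with integration by parts, gives
$$d=E(x-x_0)'\nabla\Phi(x)\ge\tfrac12cn\,|\bar\beta_D(b)-x_0|^2.$$
Therefore $f_D(x)\le(Cn)^{d/2}\exp\{-cn|x-\bar\beta_D(b)|^2/8\}$.

By (S1), (S2), and (S5), we have $|\bar\beta_D(b)-\beta_D^0|^2\le C|b|^2+o(d\delta^2)$. Thus, for any fixed $c_0\in(0,c/16]$,
$$f_D(x)\le\exp\{-c_0n|x-\beta_D^0|^2+Cc_0n|b|^2+o(dn\delta^2)\} \tag{S7}$$
uniformly in $D$, $x$, and $b$, with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0n|b|^2\le\eta\|b\|^2/4$.

*Step 3: return to the original prior.* Split $Z_\lambda(b)$ according to the set $D$ of coordinates with $\beta_i\notin I_i$. On $I_i$, the measure $\pi_\lambda$ has density $e^{-U_i}$. Extending the integrals over the coordinates outside $D$ to the whole line gives
$$Z_\lambda(b)\le e^{-F(b)}\Big[1+\sum_{D\neq\emptyset}\int f_D(x)\prod_{i\in D}1\{x_i\notin I_i\}\,e^{U_i(x_i)}\,\pi_\lambda(dx_i)\Big].$$
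For $x\notin I_i$, condition (S2) gives
$$U_i(x)\le\sup|U|+|x-\beta_i^0|\sup|U'|\le c_0n(x-\beta_i^0)^2/2 .$$
By (S7), the term indexed by $D$ is therefore at most
$$e^{\eta\|b\|^2/4}\left[(1+e^\lambda)\,e^{-c_0\eta^2n\delta^2/2+o(n\delta^2)}\right]^d\le e^{\eta\|b\|^2/4}\,n^{-2d}.$$
Summing over $D$ yields $Z_\lambda(b)\le\{1+o(1)\}e^{-F(b)+\eta\|b\|^2/4}$.

Also, $Z(b)\ge e^{-F(b)}\nu_b(\prod_iI_i)$. When $|b|=o(\delta)$, the last probability tends to 1, by (S7) with $d=1$ and a union bound. In particular $Z(0)\sim e^{-F(0)}$. Both claims now follow from (S6). ∎

For $S\subseteq N$, write $s=|S|$ and identify $\mathbb R^S$ with the vectors supported on $S$. Define
$$J_S=\int_{\mathbb R^S}e^{w'b-(1-\eta)\|b\|^2/2}\prod_{j\in S}\pi(b_j)\,db,\qquad H_S(w)=\sup_{b\in\mathbb R^S,\ \|b\|\le1}w'b .$$
The seminorm $H_S$ satisfies
$$H_S(w)^2\le\frac{|w_S|^2}{cn},\qquad H_S(\zeta)^2\sim\sigma_0^2\chi_s^2,\qquad H_S(A'g)^2\le\frac{\Gamma_1|g|^2}{n}, \tag{S8}$$
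where the last inequality comes from Lemma 1.

**Lemma 3.** *Assume (S1) and (S2), with $r$ and $\tau$ fixed. If $P(K)/P(T)\le e^{\lambda|T\setminus K|}\omega^{|K\setminus T|}$ for all $K$, then*
$$\frac1{P(T\mid y)}\le\{1+o(1)\}\Big(1+\sum_{S\ne\emptyset}\omega^sJ_S\Big). \tag{S9}$$
*For the pMOM prior,*
$$J_S\le(Cn^{-r-1/2})^s\exp\{H_S(w)^2/(2-4\eta)\}. \tag{S10}$$
*For the same prior, if $j\in N$ and $z=H_{\{j\}}(w)=O(\sqrt{\log n})$, then*
$$m_{T\cup\{j\}}/m_T\ge n^{-r-1/2-o(1)}\,e^{(1-\eta)z^2/2}. \tag{S11}$$

*Proof.* For (S9), group the models by $S=K\setminus T$ and use (S3).

For (S10), use $w'b-(1-2\eta)\|b\|^2/2\le H_S(w)^2/(2-4\eta)$. The remaining integrand is at most $\prod_{j\in S}Cb_j^{2r}e^{-\eta cnb_j^2/2}$.

For (S11), integrate (S4) over those $b_j$ that have the sign of $w_j$ and satisfy $z+1\le\|b\|\le z+2$. This interval has length of order $n^{-1/2}$, and on it $|b|=o(\delta)$ and $\pi(b_j)\ge n^{-r}/C$. ∎

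We bound the sum in (S9) by fractional moments, using $(\sum x_S)^\theta\le\sum x_S^\theta$ for $0<\theta\le1$. We also use the identity
$$E\,e^{a|\varepsilon+h|^2/2}=(1-a)^{-s/2}\exp\{a|h|^2/(2-2a)\}, \tag{S12}$$
valid for $\varepsilon\sim N(0,I_s)$ and $0<a<1$.

### S.2 Proof of Theorem 1

Let $\delta=(1\pm\gamma)\delta_*$, so that $\delta\to0$. Take $\lambda=0$ and $\omega=1$. For the pMOM prior, (S2) holds whenever
$$\log n+\lambda+\sqrt t=o(n\delta^2). \tag{S13}$$
This is satisfied because $n\delta^2\asymp t/\log n$ and $t\gg\log^2n$. For the piMOM prior, (S2) holds when $\sqrt t=o(n\delta^4)$, which is satisfied because $n\delta^4\asymp t^{2/3}$.

Let $g_*=2r/\delta$ for the pMOM prior and $g_*=2\tau/\delta^3$ for the piMOM prior. From the form of $U'$, we have $|g|_\infty\le\{1+O(\eta)\}g_*$. If every nonzero coefficient equals $\delta$, then every $g_i=-\{1+O(\eta)\}g_*$.

**pMOM, part (a).** Let $\varepsilon=y-X\beta^0$. Let $v_j$ be the residual of column $j\in N$ after projection on the columns in $T$, and let $\mathsf P_S$ project onto the span of $\{v_j:j\in S\}$. These vectors have Gram matrix $nQ$. Choose $h$ in their span with $v_j'h=(A'g)_j$ for all $j$. Then $H_S(w)=|\mathsf P_S(\varepsilon+h)|$, and (S8) gives
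$$|h|^2\le\{\mu+O(\eta)\}\log n,\qquad \mu:=\frac{2r+1}{(1+\gamma)^2}<2r+1.$$
Condition on $\hat\beta$. This fixes $h$ and leaves the law of $\mathsf P_N\varepsilon$ unchanged.

We isolate the covariates affected by $h$, using the greedy step of orthogonal matching pursuit. Start with
$$S_0=\{j:|v_j'h|>\eta\sqrt{n\log n}\},$$
whose size is bounded because $\sum_j(v_j'h)^2\le Mn|h|^2$. While some $j$ has $|v_j'(I-\mathsf P_{S_0})h|>\eta\sqrt{n\log n}$, add it to $S_0$. Each addition lowers $|(I-\mathsf P_{S_0})h|^2$ by at least $\eta^2\log n/M$, so the final set has $|S_0|\le C$. With probability tending to 1, therefore,
$$|\mathsf P_{S_0}(\varepsilon+h)|^2\le\{\mu+O(\eta)\}\log n. \tag{S14}$$

Put $\theta=1-3\eta$, so that $\theta/(1-2\eta)\le1-\eta$. If $S\cap S_0=\emptyset$, then $|\mathsf P_Sh|^2\le\eta^2s\log n/c$. By (S10) and (S12),
$$E J_S^\theta\le n^{\{-r-1/2+O(\eta)\}s}.$$
There are at most $n^s$ such sets of size $s$.

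If $S$ meets $S_0$, let $\mathsf R=\mathsf P_{S\cup S_0}-\mathsf P_{S_0}$. Then
$$H_S(w)^2\le|\mathsf P_{S_0}(\varepsilon+h)|^2+|\mathsf R(\varepsilon+h)|^2.$$
The range of $\mathsf R$ is spanned by the vectors $(I-\mathsf P_{S_0})v_j$, $j\in S\setminus S_0$, whose Gram matrix is at least $cnI$. The stopping rule thus gives $|\mathsf Rh|^2\le\eta^2s\log n/c$. Hence the expectation of $J_S^\theta$ on the event (S14) is at most
$$n^{\mu/2+\{-r-1/2+O(\eta)\}s}.$$
There are at most $Cn^{s-1}$ such sets of size $s$.

The sum of all these expectations is at most
$$\sum_{s\ge1}n^{\{1/2-r+O(\eta)\}s}+Cn^{(\mu-2r-1)/2+O(\eta)}\sum_{s\ge1}n^{\{1/2-r+O(\eta)\}(s-1)}.$$
This tends to zero for small $\eta$. Markov's inequality and (S9) prove (a).

**pMOM, part (b).** Use the design of Lemma 1 with $q$ attaining $\Gamma_1$, and set all $t$ nonzero coefficients equal to $\delta$. For $j=t+1$, with probability tending to 1,
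$$H_{\{j\}}(w)^2=\{1+O(\eta)\}\frac{\Gamma_1tg_*^2}{n}=\{1+O(\eta)\}\frac{(2r+1)\log n}{(1-\gamma)^2}.$$
For small $\eta$, (S11) gives $m_{T\cup\{j\}}/m_T\to\infty$ in probability.

The columns after the $j$th factor out of the posterior by orthogonality. The posterior odds of including $j$ are therefore $\int Z_0(b)\pi(b_j)\,db_j/Z_0(0)$, with $b$ supported on $j$. Since $Z_0\ge Z$ and $Z_0(0)\sim Z(0)$, these odds are at least $\{1-o(1)\}m_{T\cup\{j\}}/m_T$. This proves (b).

**piMOM, part (a).** For $b$ with support $S\neq\emptyset$, put
$$x=|b|,\qquad q=b'Qb/x^2,\qquad \Psi(b)=\tfrac12\|b\|^2+\sum_{j\in S}\tau/b_j^2 .$$
Minimizing $nqx/2+\tau/x^3$ over $x$ shows that
$$\Psi(b)\ge\tfrac12nqx^2+\tau/x^2\ge\tfrac23(6\tau)^{1/4}(nq)^{3/4}x. \tag{S15}$$
Equality holds when $s=1$ and $x^4=6\tau/(nq)$. By Lemma 1 and the definition of $\delta_*$,
$$|g'Ab|\le|g|\,\Gamma_{3/2}^{1/2}q^{3/4}x\le\{1+O(\eta)\}(\delta_*/\delta)^3\,\Psi(b). \tag{S16}$$

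We also have $\Psi(b)\ge\sum_{j\in S}(cnb_j^2/2+\tau/b_j^2)$, and hence
$$\Psi(b)\ge c_1n^{3/4}\sum_{j\in S}|b_j|,\qquad \Psi(b)\ge c_1s\sqrt n .$$
With probability tending to 1, $|\zeta|_\infty\le C\sqrt{n\log n}$, and then $\zeta'b=o(\Psi(b))$ uniformly in $b$. Finally, $\int\pi(x)e^{(1-\eta)\tau/x^2}dx=\eta^{-r/2}$. For small $\eta$ it follows that
$$J_S\le C^s\sup_be^{w'b-(1-\eta)\Psi(b)}\le C^se^{-c_2s\sqrt n}.$$
Now (S9) proves (a).

**piMOM, part (b).** Use the design of Lemma 1 with $q$ attaining $\Gamma_{3/2}$, and set all nonzero coefficients equal to $\delta$. Let $x_0=\{6\tau/(nq)\}^{1/4}$, which is $o(\delta)$ because $t\to\infty$.

Take $b$ supported on $j=t+1$, with $x_0\le-b_j\le x_0+n^{-1/2}$. Then (S15) and (S16) are equalities up to factors $1+O(\eta)$, and $g'Ab>0$. With probability tending to 1,
$$w'b=\{1+O(\eta)\}(1-\gamma)^{-3}\Psi(b),\qquad\Psi(b)\asymp\sqrt n .$$
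On this interval $\pi(b_j)\ge e^{-\tau/b_j^2}/C$. For small $\eta$, (S4) gives $m_{T\cup\{j\}}/m_T\ge e^{c_3\sqrt n}$. The claim about the inclusion probability follows as for the pMOM prior. ∎

### S.3 Proof of Theorem 2

Multiply all coefficients by $\sqrt n$, and continue to write $\Pi$ for the rescaled prior. Put
$$a=\sqrt n\,\delta,\qquad\bar a=\sqrt n\,\Delta,\qquad \eta_0=2a/(\rho\sqrt t)\le1 .$$
We may assume that $\bar a\ge7a$, since otherwise the conclusion is empty. Taking $t_0$ large ensures that $a\ge3$.

With $\phi$ the standard normal density, define
$$f(z)=\int\phi(z-\theta)\,\Pi(d\theta),\qquad \xi=(\log f)',\qquad \Lambda(z)=\int e^{z\theta-\theta^2/2}\,\Pi(d\theta).$$
By Tweedie's formula (see Efron 2011), $m(z)=z+\xi(z)$ is the posterior mean of $\theta$ given $z\sim N(\theta,1)$. It is nondecreasing, because its derivative is the posterior variance. The function $\Lambda$ is even and convex.

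Let $u_i$ be the $i$th column of $X^\rho$ divided by $\sqrt n$, and let $T_0=\{1,\dots,t\}$. Let $\omega$ be the prior odds of a model of size $t+1$ against one of size $t$. The hypothesis implies that $0<\omega<\infty$. Below, the $\varepsilon_i$ are independent standard normal variables.

*Step 1: a score of size $a$ forces inclusion.* Let the true model be $T_0\cup\{t+2\}$, with rescaled coefficients all equal to $a$. Its posterior odds against $T_0$ are $\omega\Lambda(a+\varepsilon_{t+2})$, which must exceed 1 with probability at least $0.99$. Since $\Pr(|a+\varepsilon_{t+2}|\ge a)<0.99$, we have $\omega\Lambda(z)>1$ for some $|z|<a$. By symmetry and convexity,
$$\omega\Lambda(z)>1\quad\text{whenever }|z|\ge a. \tag{S17}$$

*Step 2: the average bias must be small.* Let the true model be $T_0$, with rescaled coefficients all equal to $x\in[a,\bar a]$. By Jensen's inequality under the posterior of model $T_0$,
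$$\frac{m_{T_0\cup\{t+1\}}}{m_{T_0}}=E\Big[\Lambda\Big(u_{t+1}'\big(y-\textstyle\sum_{i\le t}\theta_iu_i\big)\Big)\,\Big|\,y,T_0\Big]\ge\Lambda(Y),$$
where
$$Y=\sqrt{1-\rho^2}\,\varepsilon_0-\frac{\rho}{\sqrt t}\sum_{i\le t}\xi(x+\varepsilon_i).$$
By (S17) and the hypothesis, $|Y|<a$ with probability at least $0.99$. Also $\Pr(|\varepsilon_0|>a)<0.01$. Hence
$$\Pr\Big\{\Big|\frac1t\sum_{i\le t}\xi(x+\varepsilon_i)\Big|\le\eta_0\Big\}\ge0.98\qquad(a\le x\le\bar a). \tag{S18}$$

*Step 3: $\xi$ is bounded.* Let $\mathcal E$ be the event that $\max_{1\le i\le t}|\varepsilon_i|\le a$, that the average of these $|\varepsilon_i|$ is at most 1, and that at least half of them are at most 1. Since $a^2\ge4\log t$, we have $\Pr(\mathcal E)\ge0.9$ for $t\ge t_0$.

For $x\in[a+2,\bar a-2]$, choose an outcome in $\mathcal E$ for which the events in (S18) hold at both $x+2$ and $x-2$. Then
$$\frac1t\sum_{i\le t}\{m(x+2+\varepsilon_i)-m(x-2+\varepsilon_i)\}\le6 .$$
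Every term is nonnegative, and at least half of the terms are no smaller than $m(x+1)-m(x-1)$. Thus $m(x+1)-m(x-1)\le12$. By monotonicity of $m$,
$$|\xi(z)-\xi(z')|\le12+5|z-z'|\qquad(z,z'\in[a+1,\bar a-1]).$$
Intersecting $\mathcal E$ with the event in (S18) at $x$ now gives
$$|\xi(x)|\le18\qquad(2a+1\le x\le\bar a-a-1). \tag{S19}$$

*Step 4: $\log f$ is close to a Lipschitz function.* Let $x\in[4a,\bar a-3a]$. The variables $\xi(x+\varepsilon_i)1\{|\varepsilon_i|\le a\}$ are bounded by 18. By Chebyshev's inequality, their average is within $36/\sqrt t$ of its expectation with probability at least $3/4$. Intersecting this event with $\mathcal E$ and the event in (S18) shows that the expectation has absolute value at most $\eta_0+36/\sqrt t\le19\eta_0$.

Consequently
$$\ell(x)=E\{\log f(x+\varepsilon_1)\mid|\varepsilon_1|\le a\}$$
satisfies $|\ell'|\le20\eta_0$ on this interval. By (S19), $|\ell-\log f|\le18$ there.

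*Step 5: from $f$ to $\Pi$.* For the same $x$, (S19) gives
$$\int e^{\pm(\theta-x)}\phi(x-\theta)\,\Pi(d\theta)=e^{1/2}f(x\pm1)\le e^{18.5}f(x).$$
The region $|\theta-x|>20$ therefore contributes at most $2e^{-1.5}f(x)<f(x)/2$ to $f(x)$. Hence
$$\phi(20)\,\Pi[x-20,x+20]\le f(x)\le2\phi(0)\,\Pi[x-20,x+20].$$
Combining this with Step 4 and undoing the rescaling proves (3). ∎

### S.4 Proof of Corollary 1

**Part (a).** Increasing $\delta$ shrinks the class, so we may assume that $4\log t\le n\delta^2=o(\sqrt t)$. Suppose that the claim fails for infinitely many $n$. For those $n$, apply Theorem 2 with $t-1$ in place of $t$ and $\rho=\min(1-c,M-1)$. Put $L=9e^{C_0+1}$. By (3), $\log\Pi(W_x)$ varies by at most $C_0+o(1)$ over $x\in[4\delta,16L^2\delta]$.

Let $x_0$ be the positive mode of $\pi$. The derivative of $\log\pi$ with respect to $\log x$ is
$$2r(1-x^2/x_0^2)\quad\text{(pMOM)},\qquad (r+1)(x_0^2/x^2-1)\quad\text{(piMOM)}.$$
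For every $r$ and $\tau$, it is at least $1$ on $(0,x_0/2]$ and at most $-1$ on $[2x_0,\infty)$. One of these two sets contains a subinterval $[x,Lx]$ of $[4\delta,16L^2\delta]$.

For large $n$, we have $W_{2x}\subseteq[x,3x]$ and $W_{Lx/2}\subseteq[Lx/3,Lx]$. The prior masses of these two windows therefore differ by a factor of at least $L/9=e^{C_0+1}$, a contradiction.

**Part (b).** Take $\lambda=\sqrt t+4\log n$, $\omega=e^{-\lambda}$, and $\eta=1/4$. Condition (S13) holds. By (S8), $H_S(A'g)^2\le Ct/(n\delta^2)=o(\sqrt t)$. For nonempty $S$, (S10) then gives
$$\omega^sJ_S\le(Cn^{-11/2})^se^{2H_S(\zeta)^2}.$$
The moment of order $1/5$ of the right side is at most $(Cn^{-11/10})^s$. The sum of these moments over nonempty $S$ tends to zero, and (S9) completes the proof. ∎

### S.5 Proof of Theorem 3

For a constant $\lambda$, both model priors satisfy
$$P(K)/P(T)\le e^{\lambda\,||K|-t|},\qquad P(T\cup\{j\})/P(T)\ge e^{-\lambda}.$$
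For the beta-binomial prior, the first bound follows because $\log\binom pt-\log\binom pk$ is convex in $k$, vanishes at $k=t$, and is at most $p\log 2$ at $k=0$ and $k=p$. The second ratio equals $(t+1)/(p-t)$.

Let $m_K(v)$ be the marginal density under $K$ given $\sigma^2=v$, and put
$$\Omega(v)=\sum_K\frac{P(K)\,m_K(v)}{P(T)\,m_T(v)}.$$

*Step 1: the true model.* Let $\Sigma=(nG_{TT}+I/\tau)^{-1}$ and $\tilde\beta=\Sigma X_T'y$. Let $R=|y-X_T\tilde\beta|^2+|\tilde\beta|^2/\tau$. Completing the square, as in Equation (5) of JR12, gives
$$m_T(v)=e^{a_n}\,v^{-n/2-rt}\,e^{-R/(2v)}\;E\prod_{i\in T}(\beta_i/\beta_i^0)^{2r},\qquad\beta\sim N(\tilde\beta,v\Sigma).$$
Here $a_n=-(t/2)\log n+O(n)$ does not depend on $v$.

We have $|\tilde\beta-\hat\beta|=|\Sigma\hat\beta|/\tau=O_p(n^{-1/2})$ and $|\hat\beta-\beta_T^0|=O_p(1)$. It follows that $R/n\to(1-\kappa)\sigma_0^2+B/\tau$ in probability.

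The displayed expectation is at most $E\exp(2r\sqrt t\,|\beta-\beta_T^0|/\delta)=e^{O_p(\sqrt n)}$. It is at least $e^{-o_p(n)}$, because $|\beta-\beta^0_T|_\infty=o_p(1)$ on a set of $N(\tilde\beta,v\Sigma)$ measure at least $1/2$. Therefore, uniformly on compact subsets of $(0,\infty)$,
$$\log m_T(v)=a_n-\tfrac n2(1+2r\kappa)(\log v+v_*/v)+o_p(n). \tag{S20}$$
The leading term has its unique maximum at $v_*$.

*Step 2: other models, with $v\in[1/L,L]$ for fixed $L$.* Dividing $y$ by $\sqrt v$ reduces the problem to $\sigma=1$. Condition (S2) holds because $\delta$ is fixed. Lemmas 2 and 3 are deterministic given (S1), so they apply uniformly in $v$, with $\omega=e^\lambda$ and
$$w=\zeta/\sqrt v+A'g,\qquad|g|\le C\sqrt n .$$
Taking $\eta=1/4$ in (S8)–(S10) gives
$$\sup_{1/L\le v\le L}\Omega(v)\le C\prod_{j\in N}\left(1+Cn^{-3/2}e^{C\zeta_j^2/n}\right).$$
The variables $\zeta_j/\sqrt n$ are Gaussian with bounded variance. By dominated convergence, the expected logarithm of each factor tends to zero uniformly in $j$. Thus the supremum is $e^{o_p(n)}$.

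*Step 3: extreme values of $v$.* With probability tending to 1, the full model has residual sum of squares at least $c_1n$, because $\kappa'<1$. With probability tending to 1, its least squares estimate is also within $\delta/2$ of $\beta^0$ in every coordinate. We work on these events.

As a function of $v$, $m_K(v)$ is $v^{-n/2-(r+1/2)|K|}$ times a positive mixture of functions $e^{-u/(2v)}$ with $u\ge c_1n$. For a sufficiently large constant $L$ and all $v\le1/L$, it follows that
$$\frac{m_K(v)}{m_K(v_*)}\le(v_*/v)^{(r+1)n}\exp\{-\tfrac12c_1n(1/v-1/v_*)\}\le e^{-n}.$$

For large $v$, let $d=|T\setminus K|$. By (1) and the second event, the residual sum of squares of $K$ is at least $cnd\delta^2/4$. Bound $\pi$ by its maximum and integrate the Gaussian likelihood. Using $|K|\ge t-d$ and (S20), we obtain
$$\frac{m_K(v)}{m_T(v_*)}\le e^{Cn}\,v^{-n/2}\,n^{d/2}\,e^{-c_2nd/v},$$
where $C$ and $c_2$ do not depend on $L$. For $L\le v\le2c_2n/\log n$, this is at most $e^{Cn}L^{-n/2}$. For larger $v$, it is at most $\exp[-\{1-\kappa-o(1)\}(n/2)\log n]$.

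There are at most $2^n$ models, each with prior odds at most $e^{\lambda n}$ against $T$. For $L$ large enough, therefore, $\Omega(v)m_T(v)\le e^{-n}m_T(v_*)$ for all $v\ge L$.

*Step 4: localization.* Let $\mathcal V$ be a small closed interval with $v_*$ in its interior. Steps 1–3 show that, with probability tending to 1,
$$\sup_{v\notin\mathcal V}\Omega(v)\,m_T(v)\le e^{-c_3n}\,m_T(v_*).$$
The prior on $v$ is proper and has a positive continuous density, so (S20) gives $m_T\ge e^{-o_p(n)}m_T(v_*)$. Hence the posterior of $\sigma^2$ concentrates on $\mathcal V$, both overall and conditionally on $T$. Moreover,
$$\frac1{P(T\mid y)}\le\sup_{v\in\mathcal V}\Omega(v)+o_p(1),\qquad\frac{m_{T\cup\{j\}}}{m_T}\ge\{1-o_p(1)\}\inf_{v\in\mathcal V}\frac{m_{T\cup\{j\}}(v)}{m_T(v)}. \tag{S21}$$

*Step 5: part (a).* Choose $\vartheta$ with $\max(1,\sigma_0^2/v_*)<\vartheta<r+1/2$. Since $H_S(A'g)\le C$, we can take $\eta$ and $\mathcal V$ so small that (S10) gives
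$$\sup_{v\in\mathcal V}\omega^sJ_S\le(Cn^{-r-1/2})^s\exp\{\vartheta H_S(\zeta)^2/(2\sigma_0^2)\}.$$
Choose $\theta$ strictly between $1/(r+1/2)$ and $1/\vartheta$. By (S12), the moments of order $\theta$ of these bounds sum over nonempty $S$ to at most
$$\sum_{s\ge1}\left(Cn^{1-\theta(r+1/2)}\right)^s\to0 .$$
Now (S9) and (S21) prove (a).

*Step 6: part (b).* Each row of the correlation matrix of $\zeta$ has Euclidean norm at most $M/c$. For fixed $\eta$, each coordinate therefore has correlation above $\eta$ with a bounded number of others. Since $|N|\asymp n$, we can select at least $c_4n$ coordinates whose pairwise correlations are at most $\eta$.

Compare these coordinates with an equicorrelated vector by Slepian's inequality, and let $\eta$ decrease to zero. Together with a union bound in the other direction, this gives
$$\max_{j\in N}H_{\{j\}}(\zeta)^2=\{2+o_p(1)\}\,\sigma_0^2\log n .$$
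Let $j$ attain the maximum. By (S11), uniformly for $v\in\mathcal V$,
$$\frac{m_{T\cup\{j\}}(v)}{m_T(v)}\ge n^{(1-\eta)\sigma_0^2/v-r-1/2-o_p(1)}.$$
For small $\eta$ and $\mathcal V$, the exponent is bounded below by a positive constant with probability tending to 1. By (S21), the posterior odds of $T\cup\{j\}$ against $T$ tend to infinity in probability. This proves (b). ∎
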